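# Level-Averaged Guidance: Sharp Limits on Filtering Critic Gradients with a Learned Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

RetraQ (Liu et al., 2026) uses the Jacobian of a flow's denoising map to remove the part of a critic gradient that is normal to the behavior manifold. Its guarantee involves the input derivative of the velocity error, which training does not control. We determine what the training loss alone can guarantee. Suppose that the action is drawn from a positive $C^2$ density on a compact $k$-dimensional $C^4$ manifold in $\mathbb R^D$, where $D\ge k+2$. Suppose also that the flow is available at all noise levels and has excess loss at most $\lambda$ in the small-noise limit. For $\lambda\le D-k-1$, every filter that preserves the tangent space must, in the worst case, pass $\lambda$ normal directions on average. A filter built by averaging Jacobians over noise draws and levels passes no more. For $\lambda<1$, the tangent projector can be recovered *exactly* with probability $1-\lambda$, and no higher probability can be guaranteed. For $0<\lambda<1$, filters that read the flow within $O(\sigma)$ of the action at $n$ small levels $\sigma$, each with excess loss at most $\lambda$, have optimal error of order $\sqrt{\lambda/n}$. Finally, for $\lambda<1$, a step of length $\eta$ can be landed within $o(\eta^4)$ of the manifold with probability $1-\lambda$. Curves in $\mathbb R^3$ show that this order cannot be improved for any $\lambda>0$.

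## 1 Introduction

A critic fitted on behavior data can be used to improve the actions of a flow policy. When those data lie on a manifold, they determine only the tangential part of the critic's gradient. RetraQ (Liu et al., 2026) therefore filters the gradient with the Jacobian of the flow's denoising map, takes a step, and applies the map to return toward the manifold. For the population-optimal flow at noise level $\sigma$, both operators are accurate to $O(\sigma^2)$.

For a learned flow, the bound on the filter has an additional term: the input derivative of the velocity error at the action (Liu et al., 2026, Proposition 4). Those authors note that the regression loss does not control this term. They observe that the filter weakens in high dimension, and they suggest constraining derivatives or adapting the guidance level. This leaves open how good a filter can be when only the loss is known to be bounded.

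We answer this question with matching bounds, under the smoothness assumptions of Liu et al. and for an action drawn from the behavior distribution. The limiting excess loss $\lambda$ counts the normal directions that cannot be filtered. It need not vanish for the filter to be exact: any $\lambda<1$ gives exact tangent spaces at a fraction $1-\lambda$ of the actions. The upper bounds assume no regularity of the velocity beyond polynomial growth.

The paper makes three contributions.

- **Exact limits on the direction.** For $\lambda\le D-k-1$, we compute the minimax normal gain and the minimax mean-square error over all filters. For $\lambda\le1$ and $D\ge k+2$, we compute the best probability of exact recovery.
- **The role of the guidance level.** For $0<\lambda<1$ and $D\ge k+2$, local filters that use $n$ small levels have optimal error of order $\sqrt{\lambda/n}$. The lower bound allows adaptively chosen levels and includes RetraQ's filter as a case of $n=1$.
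- **The limit on the destination.** For $\lambda<1$, the flow determines the manifold to fourth order at a fraction $1-\lambda$ of the actions. For every $\lambda>0$, a family of curves in $\mathbb R^3$ rules out any better order.

Section 5 discusses earlier work. Appendix A contains the formal statements and all proofs.

## 2 Preliminaries

**Behavior manifold.** We fix the context and omit it. A *behavior* is a probability measure $\mu$ with a positive $C^2$ density $p$ on a compact embedded $C^4$ submanifold $\mathcal M\subset\mathbb R^D$. The manifold has no boundary, has dimension $1\le k<D$, and need not be connected. These are assumptions (A1)–(A2) of Liu et al. At $a\in\mathcal M$, the tangent and normal spaces are $T_a$ and $N_a$, with projectors $P_T$ and $P_N$. The map $\Pi$ selects a nearest point of $\mathcal M$. Throughout, $A\sim\mu$ and $Z\sim\mathcal N(0,I_D)$ are independent.

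**Flow-matching policies.** A *flow* is a Borel velocity field $v(x,t)$ with at most polynomial growth in $x$ for each $t$. At level $\sigma=(1-t)/t$, its denoising map is
$$R_\sigma(y)=ty+(1-t)\,v(ty,t).$$
Conversely, the maps $R_\sigma$ determine $v$. The flow-matching loss (Lipman et al., 2023) at this level is
$$L_\sigma=\mathbb E\big|v(tA+(1-t)Z,t)-(A-Z)\big|^2=\frac{(1+\sigma)^2}{\sigma^2}\,\mathbb E\big|R_\sigma(A+\sigma Z)-A\big|^2 .$$
Let $v^\star$ be the minimizer and $L^\star_\sigma$ the minimum. The *excess loss* is $\lambda_\sigma=L_\sigma-L_\sigma^\star=\mathbb E|v-v^\star|^2$. We call the pair $(\mu,v)$ **$\lambda$-accurate** if
$$\limsup_{\sigma\to0}\lambda_\sigma\le\lambda .$$
Proposition 1 shows that $L_\sigma^\star\to k$. The condition thus says that the ordinary loss is asymptotically at most $k+\lambda$.

**Guidance rules.** A *rule* receives the flow and an action, and possibly a critic $Q$ and independent randomness. It may know $k$ and $\lambda$, evaluate the flow anywhere, and use unlimited computation. It does not know $\mu$, and its output must be universally measurable. A *filter* is a rule that returns a matrix $F(a)$, to be applied to $g=\nabla Q(a)$.

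A filter is **$(K,n)$-local** if it chooses $n$ levels, possibly adaptively, and at each chosen level $\sigma$ sees only the restriction of $R_\sigma$ to the ball of radius $K\sigma$ about $a$.

## 3 Limits on Critic Guidance

Worst cases in this section range over all $\lambda$-accurate pairs with given $k$ and $D$.

**Direction: a flow can hide $\lambda$ normal directions.** Suppose the flow projects onto a sphere of dimension $k+j$, while the behavior lies on one of its great $k$-spheres. The excess loss is then $j$, and the flow does not reveal which great sphere carries the data. No $\lambda$-accurate pair is harder than a mixture of two such examples. For $0\le\lambda\le D-k-1$, Propositions 2 and 6 give
$$\inf_{F:\ FP_T=P_T}\ \sup_{(\mu,v)}\ \mathbb E\|FP_N\|_F^2=\lambda,
\qquad
\inf_F\ \sup_{(\mu,v)}\ \mathbb E\|F-P_T\|_F^2=\varphi_k(\lambda). \tag{1}$$
Here $\varphi_k$ is the piecewise linear function with $\varphi_k(j)=kj/(k+j)$ at integers $j\ge0$. The constraint $FP_T=P_T$ must hold almost surely for every $\lambda$-accurate pair. In the diagnostics of Liu et al., the best mean-square normal gain at zero tangent error is therefore $\lambda/(D-k)$.

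For $\lambda\le1$ and $D\ge k+2$, the same propositions give
$$\sup_F\ \inf_{(\mu,v)}\ \mathbb P(F=P_T)=1-\lambda. \tag{2}$$
The bound $1-\lambda$ also applies to first-order policy improvement. No rule, linear in $g$ or not, can guarantee it at a larger fraction of the actions from on-manifold agreement of the critic alone.

**Guidance level: local filters need many levels.** The Jacobian at the action can be the identity although the excess loss is exponentially small in $D-k$ (Example 1). Injecting noise at one level does not remove the error either. For $0<\lambda\le1$ and $D\ge k+2$, every $(K,n)$-local filter that uses small levels has an instance with $\lambda_\sigma\le\lambda$ at all levels on which
$$\|F-P_T\|\ \ge\ \frac{c(\delta)}{K}\sqrt{\frac{\lambda}{n}} \tag{3}$$
with probability at least $1-\delta$ (Proposition 3).

**Destination: exact landing is impossible.** For every $\lambda>0$, a single flow can serve a whole family of $C^4$ curves that differ by rare bumps at many scales. Knowing one point of the curve does not reveal the bumps nearby. On this family, no rule can guarantee to land a step of length $\eta$ within $\omega(\eta)\eta^4$ of the manifold, where $\omega\to0$ is any rate prescribed in advance (Proposition 4).

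## 4 Level-Averaged Guidance

### 4.1 The Averaged Jacobian as a Filter

For the dyadic levels $\sigma_i=2^{-i}\sigma_0$, define
$$F_n(a)=\frac1n\sum_{i=1}^n\frac1{\sigma_i}\,\mathbb E\big[R_{\sigma_i}(a+\sigma_iZ)\,Z^\top\big]. \tag{4}$$
For a Lipschitz denoiser, the $i$-th term is the expected Jacobian at $a+\sigma_iZ$. Thus $F_n$ is RetraQ's filter averaged over noise draws and guidance levels.

The two kinds of error behave differently under this average. The error on tangent vectors is the derivative along $\mathcal M$ of a function of size $\sigma_i$ that varies on scale $\sigma_i$ or slower. Such derivatives are almost orthogonal across levels, so they cancel. The error on normal vectors need not cancel, but the loss bounds it. If $\lambda_{\sigma_i}\le\lambda$, with $\lambda>0$ and $\sigma_0$ small, Proposition 5 gives
$$\mathbb E\|(F_n-I)P_T\|_F^2\le\frac{4\lambda}{n},\qquad \mathbb E\|F_nP_N\|_F^2\le(\sqrt\lambda+C\sigma_0)^2. \tag{5}$$
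For $\lambda<1$, the $k$ directions that $F_n$ moves least then attain the rate in (3).

In the limit we keep the directions that are not moved at all. With $\sigma_0=1$, let
$$V(a)=\{u\in\mathbb R^D:\ (F_{2^m}(a)-I)u\to0\ \text{ as } m\to\infty\}. \tag{6}$$
This subspace contains $T_a$ almost surely. Each additional dimension contributes at least $1$ to the limiting value of $\|F_nP_N\|_F^2$. Hence $\mathbb E\dim V\le k+\lambda$, which yields the upper bounds in (1) and the attainability of (2).

### 4.2 The Update

Near $a$, write $\mathcal M=\{a+u+f_a(u):u\in T_a\}$ with $f_a$ normal-valued. Let $h_2,h_3,h_4$ be the homogeneous Taylor terms of $f_a$ at $0$. Averaging over sparser levels recovers these terms as well, at a fraction $1-\lambda$ of the actions (Proposition 7). At those actions, the update
$$a^+(\eta)=a+\eta g_T+\sum_{j=2}^4h_j(\eta g_T),\qquad g_T=P_Tg, \tag{7}$$
lands within $o(\eta^4)$ of $\mathcal M$. If the critic is exact on $\mathcal M$, it increases the true value at initial rate $|g_T|^2$. Liu et al. (2026, Proposition 2) obtain this rate from exact knowledge of $P_T$ and a retraction.

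## 5 Related Work

**Riemannian optimization through denoising.** The closest works are Kharitenko et al. (2026) and Liu et al. (2026). The first assumes uniform accuracy of both the denoiser and its Jacobian on a tube. The second bounds the filter error by the derivative of the velocity error. We drop these hypotheses, at the price of using many levels and treating typical actions. To our knowledge, neither the lower bounds of Section 3 nor exact recovery from a non-vanishing excess loss has appeared before.

**Geometry from learned scores.** Stanczuk et al. (2022) read normal spaces from the small-noise score. The optimal rescaled denoising loss is known to measure dimension (Wu & Verdú, 2011; Yeats et al., 2025). Our inequality $k\le\mathbb E\dim V\le k+\lambda$ attaches to the loss a computable subspace that contains the tangent space.

Li et al. (2025) show that a score error of $o(\sigma^{-2})$, uniform on a fixed compact set, suffices for samples to concentrate on the manifold. Our error is of order $\sigma^{-1}$ in those units, but it is controlled only in mean square under the noisy data. Shen et al. (2026) recover the manifold from coarse scores in a class constrained by an eikonal equation. Yakovlev et al. (2025) give statistical rates for the Jacobians of score estimators. Example 1 uses the familiar fact that training supervises only thin shells around the data (Song et al., 2025).

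**Tools.** The Bessel bound in Appendix A.1 is a form of the Cramér–Rao inequality. Almost orthogonality of dyadic scales is classical (Stein, 1993), and Proposition 3 uses a standard testing argument (Tsybakov, 2009). The idea of assigning to each point the span of all possible tangent directions was suggested by the decomposability bundle of Alberti & Marchese (2016), although we use none of their results.

## 6 Conclusion

For actions drawn from a smooth behavior, the small-noise excess loss determines how well a flow can filter critic gradients in the worst case. Below one, it leaves the tangent space exactly recoverable with probability $1-\lambda$. At one, it can hide the tangent space everywhere.

**Limitations and future work.** The exact results need the loss bound at arbitrarily small levels. A velocity that is uniformly Lipschitz in $x$ passes the noise through as $\sigma\to0$, so its limiting excess loss is at least $D-k$. For such a flow, the relevant result is (5), over the levels at which the flow is accurate. We do not bound the Monte Carlo cost of (4), and the rule in Proposition 7 is not efficient. We also leave open whether a nonlocal filter at a single small level can approach the probability $1-\lambda$. The paper contains no experiments.

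## Appendix A. Theoretical Results

**Setting.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, with the Euclidean or Frobenius norm inside. Unless stated otherwise, $C$ depends only on the behavior. The rules we construct are defined by Borel conditions, with a default output where these conditions have no unique solution. They are therefore universally measurable.

### A.1 The Excess Loss as a Linearization Error

For $a\in\mathcal M$, define $e_\sigma$ by
$$R_\sigma(a+\sigma z)=a+\sigma P_Tz+\sigma e_\sigma(a,z).$$
Put $\ell_\sigma(a)=\mathbb E|e_\sigma(a,Z)|^2$ and $\varepsilon_\sigma^2=\mathbb E\,\ell_\sigma(A)$.

The function $b_\sigma(x)=\mathbb E R_\sigma(x+\sigma Z)-x$ is smooth on $\mathbb R^D$. Differentiating the Gaussian kernel gives, at $a\in\mathcal M$,
$$b_\sigma=\sigma\,\mathbb E[e_\sigma],\qquad \nabla b_\sigma=-P_N+\mathbb E[e_\sigma Z^\top],\qquad \nabla^2b_\sigma=\sigma^{-1}\,\mathbb E[e_\sigma\otimes(ZZ^\top-I)]. \tag{8}$$
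Bessel's inequality for Hermite polynomials gives
$$|\mathbb E e_\sigma|^2\le\ell_\sigma,\qquad \|\mathbb E[e_\sigma Z^\top]\|_F^2\le\ell_\sigma,\qquad \|\mathbb E[e_\sigma\otimes(ZZ^\top-I)]\|_F^2\le2\ell_\sigma. \tag{9}$$

**Proposition 1 (Loss and linearization error).** *For every flow and every $\sigma\le1$,*
$$\Big|\varepsilon_\sigma-\frac{\sqrt{\lambda_\sigma}}{1+\sigma}\Big|\le C\sigma,\qquad |L_\sigma^\star-k|\le C\sigma .$$

*Proof.* By (8), $\mathbb E_Z\langle e_\sigma,P_TZ\rangle=\operatorname{tr}(P_T\nabla b_\sigma)$, which is the divergence of $b_\sigma$ along $\mathcal M$. Let $H$ be the mean curvature vector. The divergence theorem gives
$$\int\operatorname{tr}(P_T\nabla b_\sigma)\,d\mu=-\int\langle b_\sigma,\,H+\nabla^{\mathcal M}\log p\rangle\,d\mu .$$
Since $\|b_\sigma\|_\mu\le\sigma\varepsilon_\sigma$, expanding the square yields
$$\big|\sigma^{-2}\,\mathbb E|R_\sigma(A+\sigma Z)-A|^2-k-\varepsilon_\sigma^2\big|\le C\sigma\varepsilon_\sigma. \tag{10}$$

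For the denoiser $\Pi$, we have $|e_\sigma|\le C\sigma|z|^2$. This is Taylor's theorem when $\sigma|z|$ is below half the reach, and otherwise it follows from $|e_\sigma|\le3|z|$. By (10), the mean-square error of $\Pi$ is at most $\sigma^2(k+C\sigma^2)$.

The optimal denoiser does no worse, so (10) forces $\varepsilon_\sigma^{\rm opt}\le C\sigma$ and $L^\star_\sigma=k+O(\sigma)$. Finally, $e_\sigma-e_\sigma^{\rm opt}=(v-v^\star)/(1+\sigma)$, and the triangle inequality gives the first claim. ∎

### A.2 What a Flow Can Hide

**Proposition 2 (Hidden normal directions).** *Let $0\le\lambda\le D-k-1$. There are a flow $v$, smooth in $x$, and a family of behaviors, each $\lambda$-accurate with $v$, with the following properties.*

1. *Every filter has $\mathbb E\|F-P_T\|_F^2\ge\varphi_k(\lambda)$ on some member.*
2. *If $FP_T=P_T$ almost surely on every member, then $\mathbb E\|FP_N\|_F^2\ge\lambda$ on some member.*
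3. *Let $\lambda\le1$. Every filter has $\mathbb P(F=P_T)\le1-\lambda$ on some member. For any fixed critic, every rule that returns a vector $d$ has $\mathbb P(d\in T_A\setminus\{0\})\le1-\lambda$ on some member.*

*Proof.* Write $\lambda=j+\alpha$ with $j$ an integer and $0\le\alpha<1$. Take disjoint unit spheres $S_0,S_1\subset\mathbb R^D$ of dimensions $k+j$ and $k+j+1$, omitting $S_1$ if $\alpha=0$. A member of the family consists of one great $k$-sphere in each $S_i$, carrying uniform measures of masses $1-\alpha$ and $\alpha$.

Let $R$ be a smooth, compactly supported map that equals the nearest-point projection onto $S_0\cup S_1$ near this set. Put $R_\sigma=R$ at all levels. By dominated convergence, $L_\sigma\to\mathbb E\|\nabla R(A)\|_F^2=k+\lambda$. Proposition 1 then gives $\lambda_\sigma\to\lambda$.

Now draw the great spheres uniformly at random. Given $A=a\in S_i$, rotational invariance makes $T_a$ uniform among the $k$-planes of $W=T_aS_i$. The flow is fixed, so $T_a$ is conditionally independent of the rule's output. Write $\dim W=k+j'$, and note that $j'$ has mean $\lambda$.

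For part 1, the conditional mean of $P_T$ is $\frac{k}{k+j'}P_W$. The conditional error is at least the variance of $P_T$, which is $k-k^2/(k+j')=\varphi_k(j')$. Its average is $\varphi_k(\lambda)$.

For part 2, a subspace that contains a uniform $k$-plane of $W$ almost surely must contain $W$. Thus $F$ is the identity on $W\cap N_a$, and $\|FP_N\|_F^2\ge j'$.

For part 3, $j'=1$ with probability $\lambda$. In that case, a given nonzero vector lies in $T_a$ with probability zero, and a given matrix equals $P_T$ with probability zero.

Each bound holds on average over the family, and hence for some member. ∎

**Consequence for policy improvement.** Suppose an update has initial velocity $d\notin T_a$. For $s>0$, the function
$$Q^\pi(x)=Q(x)-s\langle P_N(a)d,\ x-\Pi(x)\rangle$$
agrees with $Q$ on $\mathcal M$ near $a$; this is the construction of Liu et al. (2026, Proposition 1). For large $s$, it decreases along the update. Guaranteed first-order improvement therefore requires $d\in T_a\setminus\{0\}$, and part 3 applies.

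**Example 1 (The Jacobian at the action).** Fix any behavior and let $m=D-k$. Let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. Set
$$R_\sigma(y)=\Pi(y)+\chi\Big(\frac{|y-\Pi(y)|^2}{\sigma^2m}\Big)(y-\Pi(y)).$$
As $\sigma\to0$, we have $e_\sigma\to\chi(|P_Nz|^2/m)P_Nz$, and $|e_\sigma|\le4|z|$. Proposition 1 and the Chernoff bound give
$$\lim_{\sigma\to0}\lambda_\sigma\le\tfrac m4\,\mathbb P\big(|P_NZ|^2\le\tfrac m4\big)\le m\,e^{-0.3m}.$$
Yet $R_\sigma$ is the identity within $\sigma\sqrt{m/8}$ of $\mathcal M$. For steps up to this length, RetraQ coincides with raw critic ascent at every action.

**Proposition 3 (Local filters).** *Let $D\ge k+2$, $0<\lambda\le1$, $K\ge1$ and $0<\delta<1$. There is $\sigma_*>0$ such that the following holds for every $n$ and every $(K,n)$-local filter that uses levels below $\sigma_*$. Some behavior and some flow, smooth in $x$ and with $\lambda_\sigma\le\lambda$ at every level, satisfy (3) with probability at least $1-\delta$. The constant $c(\delta)>0$ depends only on $\delta$.*

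*Proof.* *Step 1: sheared spheres.* Use coordinates $(x,y,w)\in\mathbb R^{k+1}\times\mathbb R\times\mathbb R^{D-k-2}$. For $|\theta|\le1$ and $\beta\in\mathbb R$, let the behavior be the law of $(x,\beta+\theta x_1,0)$, with $x$ uniform on $S^k$. The constants in Proposition 1 are uniform over this family.

Let $P_\theta(x)$ be the tangent projector. Choose a unit vector $u\perp x$ with $u_1=\sqrt{1-x_1^2}$. The vector $(u,\theta u_1,0)$ is tangent for $\theta$, and $(-\theta',0,\dots,0;\,1;\,0)$ is normal for $\theta'$. Both have length at most $\sqrt2$, and their inner product is $(\theta-\theta')u_1$. Hence
$$\|P_\theta(x)-P_{\theta'}(x)\|\ge\tfrac12|\theta-\theta'|\sqrt{1-x_1^2}. \tag{11}$$

*Step 2: a random flow.* Let $\psi\ge0$ be the cubic B-spline supported in $[-2,2]$. It satisfies $\sum_m\psi(u-m)=1$ and $\sum_m m\,\psi(u-m)=u$. To make it smooth, convolve it with an even bump supported in $[-\frac12,\frac12]$. The two identities persist, and the support lies in $[-3,3]$.

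Put $s_l=2^{-l}$, $\Delta_l=Ks_l$ and $\alpha=\sqrt\lambda/4$. With independent standard Gaussians $\xi_{l,m}$, define
$$c_{l,m}=\beta+\theta m\Delta_l+\alpha s_l\xi_{l,m},\qquad h_l(u)=\sum_mc_{l,m}\,\psi(u/\Delta_l-m).$$
Then $h_l(u)=\beta+\theta u+\alpha s_l\Xi_l(u)$, where $\Xi_l(u)=\sum_m\xi_{l,m}\psi(u/\Delta_l-m)$. Almost surely, $h_l$ has polynomial growth.

Let $r$ be a fixed smooth, compactly supported map that equals $x/|x|$ near $S^k$. For $\sigma\in[s_l,2s_l)$ with $\sigma<\sigma_*$, set
$$R_\sigma(x,y,w)=(r(x),\,h_l(x_1),\,0).$$
We take $\sigma_*$ to be a power of two, and use the optimal flow at levels $\sigma\ge\sigma_*$.

*Step 3: the loss.* Assume $\theta^2\le\lambda/8$. For $\sigma\in[s_l,2s_l)$, the density of $\sigma Z_1$ is at most twice that of $2s_lZ_1$. Jensen's inequality therefore gives
$$\mathbb E_{x,Z}\,\Xi_l(x_1+\sigma Z_1)^2\le2\sum_m\pi_m\xi_{l,m}^2,\qquad \pi_m=\mathbb E\,\psi\Big(\frac{x_1+2s_lZ_1}{\Delta_l}-m\Big).$$
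The weights $\pi_m$ sum to one. Each is at most $C_k\sqrt{\Delta_l}$, because $x_1$ falls in an interval of length $\epsilon$ with probability $O(\sqrt\epsilon)$. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_m\pi_m\xi_{l,m}^2>2\Big)\le2C_k\sqrt{\Delta_l}.$$
This is summable in $l$. For small $\sigma_*$, with probability at least $1-\delta/4$, the sum is thus at most $2$ for every $l$ in use. Call such a flow *good*. For a good flow,
$$\sigma^{-2}\,\mathbb E|R_\sigma(A+\sigma Z)-A|^2\le k+o(1)+2\theta^2+8\alpha^2\le k+\tfrac34\lambda+o(1).$$
The $o(1)$ term comes only from the fixed map $r$. By Proposition 1, we can decrease $\sigma_*$, independently of $n$, so that $\lambda_\sigma\le\lambda$ at every level.

*Step 4: the information.* Draw $\beta\sim\mathcal N(0,1)$. Given $x$, the coordinate $y$ of the action has law $\mathcal N(\theta x_1,1)$. Given $(x,y)$, the coefficients are independent, with
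$$c_{l,m}\sim\mathcal N\big(y+\theta(m\Delta_l-x_1),\ \alpha^2s_l^2\big).$$
A view at a level in $[s_l,2s_l)$ depends only on the at most $10$ coefficients with $|m\Delta_l-x_1|<5\Delta_l$. Reveal all of them to the filter, and let $\mathbb P_\theta$ be the law of everything it sees. The chain rule for relative entropy, which allows adaptive choices, gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac{\theta^2}2+10n\,\frac{\theta^2(5K)^2}{2\alpha^2}\le\frac{2001\,n\theta^2K^2}{\lambda}.$$
Put $\theta_0=\frac{\delta}{200K}\sqrt{\lambda/n}$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le\delta/4$ whenever $|\theta|\le\theta_0$.

*Step 5: testing.* Let $\nu=\lceil4/\delta\rceil$, and let $\theta$ range over $\theta_0/\nu,2\theta_0/\nu,\dots,\theta_0$. By (11), the events
$$E_\theta=\Big\{\sqrt{1-x_1^2}\ge\frac\delta4,\quad \|F-P_\theta(x)\|<\frac{\delta\theta_0}{16\nu}\Big\}$$
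are disjoint. Some $\theta$ therefore has $\mathbb P_0(E_\theta)\le\delta/4$, and so $\mathbb P_\theta(E_\theta)\le\delta/2$.

Also $\mathbb P(\sqrt{1-x_1^2}<\delta/4)\le\delta/4$. Hence the error is below $\delta\theta_0/(16\nu)$ with probability at most $3\delta/4$. Conditioned on a good flow, this probability is at most $\frac{3\delta/4}{1-\delta/4}\le\delta$. Some good realization of $(\beta,\xi)$ then has the stated property. ∎

**Proposition 4 (No better destination).** *Let $\lambda>0$, and let $\omega$ be a positive function with $\omega(\eta)\to0$ as $\eta\to0$. There are lengths $\eta_i\to0$, a flow $v$, and a family of behaviors on closed curves in $\mathbb R^3$, each $\lambda$-accurate with $v$, such that the following holds. For every rule that proposes points $a_1^+,a_2^+,\dots$, there is a member on which, for $\mu$-almost every $a$, infinitely many $i$ satisfy*
$$|a_i^+-a|<\eta_i\qquad\text{or}\qquad\operatorname{dist}(a_i^+,\mathcal M)>\omega(\eta_i)\,\eta_i^4 .$$

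*Proof.* *Step 1: the curves.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Stage $i\ge1$ has width $w_i=2\pi/n_i\le1$ and height $H_i=c\,2^{-i}w_i^4$. It has $n_i$ independent bits $\xi_{i,m}$, each equal to $1$ with probability $p_i=1/(i+1)$. Extending the bits periodically, define on $\mathbb R/2\pi\mathbb Z$
$$f_i(x)=H_i\sum_m\xi_{i,m}\,\psi(x/w_i-m),\qquad f=\sum_if_i .$$
We have $0\le f_i\le2H_i$, and the series converges in $C^4$. For small $c\le1$, all partial sums $f_{\le i}$ are $\kappa$-Lipschitz, where $\kappa^2=\min(\lambda,1)$. The behavior is the law of $A=(\cos x,\sin x,f(x))$ with $x$ uniform.

Let $S_i(x)$ be the finite set of possible values of $f_{\le i}(x)$. Let $\Gamma_i(x)>0$ be the least distance between distinct elements of $S_i(x)$, with $\Gamma_0=\infty$. Put $\eta_i=4w_i$. Choose $n_i\ge(i+1)^3$ inductively, so large that
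$$H_i\le\frac{H_{i-1}}{100}\ \ (i\ge2),\qquad \mathbb P_x\big(\Gamma_{i-1}(x)<3H_i\big)\le\frac1i,\qquad \omega(\eta_i)\eta_i^4\le\frac{H_i}{100}.$$
By Chebyshev and Borel–Cantelli, almost surely at most $2p_in_i$ bits of stage $i$ equal $1$, for all large $i$. The family consists of the bit arrays with this property.

*Step 2: one flow serves the family.* Put $s_i=H_ii^{-1/4}$. For $\sigma\in[s_{i+1},s_i)$, define $R_\sigma(y)=(\cos\hat x,\sin\hat x,\hat h)$. Here $\hat x$ is the polar angle of $(y_1,y_2)$, and $\hat h$ is an element of $S_i(\hat x)$ nearest to $y_3$. For $\sigma\ge s_1$, set $R_\sigma=0$.

Fix a member and let $y=A+\sigma Z$. Then $\hat x$ is uniform, $|\hat x-x|\le\pi\sigma|Z|$, and $\mathbb E|\hat x-x|^2=(1+o(1))\sigma^2$. For large $l$, we have $\|f_l\|_{L^2}\le4H_l\sqrt{p_l}$. The tail $f_{>i}=f-f_{\le i}$ therefore satisfies
$$\|f_{>i}\|_{L^2}\le5H_{i+1}(i+1)^{-1/2}=o(\sigma).$$
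Write $y_3=f_{\le i}(\hat x)+\sigma U$. Since $|U|\le(1+\pi)|Z|+|f_{>i}(x)|/\sigma$, the variables $U^2$ are uniformly integrable as $\sigma\to0$. The choice of $\hat h$ gives
$$|\hat h-f_{\le i}(\hat x)|\le2\sigma|U|\ \mathbf 1\{2\sigma|U|\ge\Gamma_i(\hat x)\}. \tag{12}$$

Let $\gamma(u)>0$ be the least distance between distinct values of $\sum_m\xi_m\psi(u-m)$ over all bit sequences. This function is $1$-periodic and does not depend on $i$. Wherever $\Gamma_{i-1}\ge3H_i$, we have $\Gamma_i(x)\ge H_i\min\{\gamma(x/w_i),1\}$. Since $\sigma<H_ii^{-1/4}$, it follows that $\Gamma_i(\hat x)/\sigma\to\infty$ in probability.

The right side of (12) is thus $o(\sigma)$ in $L^2$, and $\|\hat h-f(x)\|_{L^2}\le(\kappa+o(1))\sigma$. So $\limsup L_\sigma\le1+\kappa^2$, and the pair is $\lambda$-accurate by Proposition 1.

*Step 3: every rule misses.* Let $x_i'$ and $y_i'$ be the polar angle and the height of $a_i^+$. Suppose that $|a_i^+-A|\ge\eta_i$ and $\operatorname{dist}(a_i^+,\mathcal M)\le H_i/100$. The angle of a nearest point on the curve is then within $H_i/50$ of $x_i'$. The curve has speed at most $\sqrt2$, and $f_{>i}\le2H_i/99$. Therefore the event
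$$E_i=\big\{|x_i'-x|\ge2w_i,\quad |y_i'-f_{\le i}(x_i')|<H_i/2\big\}$$
occurs.

Now draw the bits at random. Let $\mathcal F_i$ be generated by $x$, the rule's randomness, all bits of stages at most $i$, and, for every stage $l$, the bits whose bumps are centered within $w_l$ of $x$. Then $\mathcal F_0$ determines $A$ and all the proposals, and $E_i\in\mathcal F_i$.

Suppose $|x_i'-x|\ge2w_i$. The stage-$i$ bump nearest to $x_i'$ is centered at least $1.5w_i$ from $x$, so its bit is not revealed by $\mathcal F_{i-1}$. Flipping this bit changes $f_{\le i}(x_i')$ by exactly $H_i$. Given the other bits of the stage, at most one of its two values is compatible with $E_i$. Hence
$$\mathbb P(E_i\mid\mathcal F_{i-1})\le1-p_i .$$
Since $\sum_ip_i=\infty$, almost surely infinitely many $E_i$ fail. Fubini's theorem gives a member of the family on which this holds for $\mu$-almost every $a$. ∎

**Consequence for the update.** Suppose a rule produces a path with $|a^+(\eta)-a|/\eta\to r(a)>0$. It can then propose $a_i^+=a^+(2\eta_i/r(a))$. Taking $\omega(\eta)=\eta^{\epsilon/2}$ shows that, for any $\epsilon>0$, it cannot guarantee $\operatorname{dist}(a^+(\eta),\mathcal M)=O(\eta^{4+\epsilon})$ on a set of positive measure.

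### A.3 What Averaging over Levels Recovers

**Proposition 5 (The averaged Jacobian).** *Let $\lambda>0$, and let $\sigma_0$ be below a threshold that depends only on $\mu$ and $\lambda$. Suppose that $\lambda_{\sigma_i}\le\lambda$ for $i=1,\dots,n$.*

1. *The matrix $F_n$ of (4) satisfies (5).*
2. *For each $\zeta\in(0,1)$, there are $K=K(D,\zeta)$ and a $(K,n)$-local filter $\widehat P$, using these levels, such that*
$$\mathbb P\Big(\|\widehat P-P_T\|\le4\zeta^{-3/2}\sqrt{\lambda/n}\Big)\ \ge\ 1-\zeta-\frac{(1+\zeta)(\sqrt\lambda+C\sigma_0)^2}{(1-\zeta)^2}.$$

*Proof.* Write $b_i=b_{\sigma_i}$ and $\varepsilon=\sqrt\lambda+C\sigma_0$. Proposition 1 gives $\varepsilon_{\sigma_i}\le\varepsilon$. Note that $F_n=I+\frac1n\sum_i\nabla b_i$.

*Step 1: normal vectors.* By (8), $(I+\nabla b_i)P_N=\mathbb E[e_{\sigma_i}Z^\top]P_N$. By (9), $\|F_nP_N\|_\mu\le\varepsilon$.

*Step 2: tangent vectors.* Let $G_i=(\nabla b_i)P_T$. Its rows are the gradients along $\mathcal M$ of the coordinates of $b_i$. Equations (8) and (9) give
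$$\|b_i\|_\mu\le\sigma_i\varepsilon,\qquad \|G_i\|_\mu\le\varepsilon,\qquad \|\nabla^2b_i\|_\mu\le\sqrt2\,\varepsilon/\sigma_i .$$
Let $\mathcal L=\Delta_{\mathcal M}+\langle\nabla^{\mathcal M}\log p,\nabla^{\mathcal M}\,\cdot\,\rangle$. The integrated Bochner formula (Bakry et al., 2014) states that, for $f\in C^3(\mathcal M)$,
$$\int(\mathcal Lf)^2d\mu=\int\Big(\|\operatorname{Hess}_{\mathcal M}f\|_F^2+(\operatorname{Ric}-\operatorname{Hess}_{\mathcal M}\log p)(\nabla^{\mathcal M}f,\nabla^{\mathcal M}f)\Big)d\mu .$$
For the restriction of an ambient function, $\operatorname{Hess}_{\mathcal M}f=\nabla^2f|_{T\times T}+\langle\nabla f,\mathrm{II}\rangle$, where $\mathrm{II}$ is the second fundamental form. Applying both identities to each coordinate of $b_i$ gives
$$\|\mathcal Lb_i\|_\mu\le\sqrt2\,\varepsilon/\sigma_i+C(1+\varepsilon).$$
For $i<j$, integrate by parts so that both derivatives fall on the coarser level:
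$$|\langle G_i,G_j\rangle_\mu|=|\langle\mathcal Lb_i,b_j\rangle_\mu|\le\sqrt2\,\varepsilon^2\,2^{-(j-i)}+C\varepsilon(1+\varepsilon)\sigma_j .$$
Summing over all pairs, we obtain
$$\Big\|\sum_iG_i\Big\|_\mu^2\le n(1+2\sqrt2)\varepsilon^2+C\varepsilon(1+\varepsilon)\sigma_0 .$$
Since $1+2\sqrt2<4$, this is at most $4\lambda n$ for small $\sigma_0$. This proves part 1.

*Step 3: localization.* Replace the Gaussian density $\phi$ in the definition of $b_\sigma$ by a density $\kappa$ proportional to $\phi(z)\chi(|z|/K)$. Here $\chi$ is a smooth cutoff that equals $1$ near $0$ and vanishes beyond $1$. Since $\kappa$ is even, (8) holds with $1$, $Z$ and $ZZ^\top-I$ replaced by $\kappa/\phi$, $-\nabla\kappa/\phi$ and $\nabla^2\kappa/\phi$.

As $K\to\infty$, these functions converge in $L^2(\phi)$ to the ones they replace. The constants $1,1,2$ in (9) are therefore recovered in the limit. For $K$ large in terms of $D$ and $\zeta$, Steps 1 and 2 give a $(K,n)$-local matrix $F$ with
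$$\|(F-I)P_T\|_\mu^2\le4\lambda/n,\qquad \|FP_N\|_\mu^2\le(1+\zeta)\varepsilon^2 .$$

*Step 4: the projector.* Let $\widehat P$ project onto the $k$ right singular vectors of $I-F$ with the smallest singular values. Put $\tau=\|(I-F)P_T\|$. By the min–max principle, $|(I-F)u|\le\tau$ for every unit vector $u$ in the range of $\widehat P$. If $\|FP_N\|\le1-\zeta$, then
$$\zeta|P_Nu|\le|(I-F)P_Nu|\le|(I-F)u|+|(I-F)P_Tu|\le2\tau .$$
The two projectors have equal rank, so $\|\widehat P-P_T\|\le2\tau/\zeta$. Markov's inequality, applied to $\tau^2$ and to $\|FP_N\|_F^2$, gives part 2. ∎

**Proposition 6 (Attaining the limits on the direction).** *For every $\lambda\ge0$ and every $\lambda$-accurate pair, the subspace $V$ of (6) satisfies*
$$T_A\subset V(A)\ \text{ almost surely},\qquad \mathbb E\dim V(A)\le k+\lambda .$$
*Consequently, $P_VP_T=P_T$ almost surely, $\mathbb E\|P_VP_N\|_F^2\le\lambda$, and $\mathbb P(P_V=P_T)\ge1-\lambda$. The filter $F=\frac{k}{\dim V}P_V$ has $\mathbb E\|F-P_T\|_F^2\le\varphi_k(\lambda)$.*

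*Proof.* Fix $\lambda'>\lambda$. Choose $i_0$ so large that Proposition 5 applies, with $\lambda'$, to the levels $2^{-i}$ with $i>i_0$. Let $\widetilde F_n$ be the average over $i_0<i\le n$. Pointwise in $a$,
$$F_n-I=(1-i_0/n)(\widetilde F_n-I)+O(1/n),$$
so $\widetilde F_n$ defines the same subspace $V$.

By (5), $\sum_m\mathbb E\|(\widetilde F_{2^m}-I)P_T\|_F^2<\infty$. Hence $T_A\subset V(A)$ almost surely, and $J=\dim V-k$ is the dimension of $V\cap N_A$. Evaluating $\widetilde F_{2^m}$ on an orthonormal basis of $V\cap N_A$ gives
$$J\le\liminf_m\|\widetilde F_{2^m}P_N\|_F^2 .$$
By Fatou's lemma, $\mathbb EJ\le(\sqrt{\lambda'}+C2^{-i_0})^2$. Letting $i_0\to\infty$ and then $\lambda'\downarrow\lambda$ gives $\mathbb EJ\le\lambda$.

Now $\|P_VP_N\|_F^2=J$. Since $J$ is an integer, $\mathbb P(J\ne0)\le\lambda$. Finally,
$$\Big\|\tfrac k{k+J}P_V-P_T\Big\|_F^2=\frac{kJ}{k+J}=\varphi_k(J).$$
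The function $\varphi_k$ is increasing and concave, so Jensen's inequality completes the proof. ∎

**Proposition 7 (Attaining the limit on the destination).** *There is a rule with the following property. For every $\lambda$-accurate pair with $\lambda<1$, there is a set $G$ with $\mu(G)\ge1-\lambda$ on which the rule returns $T_a,h_2,h_3,h_4$ exactly. For $a\in G$ and any $C^1$ critic $Q$, the update (7) satisfies*
$$\operatorname{dist}(a^+(\eta),\mathcal M)=o(\eta^4),\qquad \frac{d}{d\eta}Q^\pi(a^+(\eta))\Big|_{\eta=0}=|g_T|^2,$$
*whenever $Q^\pi$ is $C^1$ and agrees with $Q$ on $\mathcal M$ near $a$.*

*Proof.* Use the levels $s_i=2^{-8^i}$, so that $s_i^{1/4}=s_{i-1}^2$. For $K\in\mathbb N$, let $c_K$ be the projection onto the ball of radius $K$. Define
$$\rho_i^K(x)=\mathbb E\,c_K\Big(\frac{R_{s_i}(x+s_iZ)-x-s_iZ}{s_i}\Big),\qquad B_n^K(a,d)=\frac1n\sum_{i=1}^n\rho_i^K(a+s_id).$$
The function $\rho_i^K$ is the Gaussian smoothing of a function bounded by $K$. Its derivatives of order $r\le2$ are therefore at most $C_Ks_i^{-r}$ on $\mathbb R^D$. In particular, $B_n^K(a,\cdot)$ has two derivatives bounded uniformly in $n$.

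*Step 1: normal shifts are detected.* At $a\in\mathcal M$, the argument of $c_K$ is $-P_NZ+e_{s_i}$. Since $c_K$ is $1$-Lipschitz, its value is $-P_NZ+e_i'$, where $|e_i'|\le|e_{s_i}|+(|Z|-K)_+$. Hence
$$\nabla_dB_n^K(a,0)=-P_N+E_n^K(a),\qquad E_n^K=\frac1n\sum_{i=1}^n\mathbb E[e_i'Z^\top].$$
Bessel's inequality and Proposition 1 give $\limsup_n\|E_n^K\|_\mu\le\sqrt\lambda+\delta_K$, where $\delta_K=\|(|Z|-K)_+\|_{L^2}\to0$.

Let $G_K=\{a:\liminf_n\|E_n^K(a)\|_F<1\}$. By Fatou and Markov, $\mu(G_K)\ge1-(\sqrt\lambda+\delta_K)^2$. Thus $G=\bigcup_KG_K$ has measure at least $1-\lambda$. For $a\in G_K$, Taylor's theorem gives $c>0$ such that
$$\limsup_n|B_n^K(a,d)-B_n^K(a,0)|\ge c|d|\qquad\text{for all } d\in N_a \text{ with } |d|\le c. \tag{13}$$

*Step 2: moves along $\mathcal M$ are not detected.* Fix $K$, $j\in\{1,2,3,4\}$ and $q,d\in\mathbb Q^D$. Put $w_i=s_i^{1/j}$ and
$$\Phi_w(a)=a+wP_T(a)q+f_a\big(wP_T(a)q\big).$$
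By the implicit function theorem, $(w,a)\mapsto\Phi_w(a)$ is $C^2$ for small $w$, and $\Phi_0$ is the identity. So $\Phi_w$ is a diffeomorphism of $\mathcal M$ that moves points by $O(w)$. The image of $\mu$ under $\Phi_w$ has density $r_w=1+O(w)$ with respect to $\mu$.

Let $Y_i(a)=\rho_i^K(a+s_id)$ and $X_i=Y_i\circ\Phi_{w_i}-Y_i$. We set $X_i=0$ for the finitely many $i$ with $w_i$ too large. Then $|X_i|\le2K$, and $X_i$ has Lipschitz constant $O(1/s_i)$. For $l>i$, a change of variables gives
$$|\langle X_i,X_l\rangle_\mu|=\big|\langle r_{w_l}\,X_i\circ\Phi_{w_l}^{-1}-X_i,\ Y_l\rangle_\mu\big|=O(w_l/s_i)=O(s_{l-1}).$$
These bounds are summable over all pairs $i<l$, so $\|\frac1n\sum_{i\le n}X_i\|_\mu^2=O(1/n)$. The averages therefore tend to zero almost surely along the squares $n=m^2$. Since the $X_i$ are bounded, they do so along all $n$.

Remove from $G$ the countably many exceptional null sets. For $a\in G$ and all $K$, $j$ and $q\in\mathbb Q^D$, we then have
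$$\frac1n\sum_{i\le n}\rho_i^K\big(\Phi_{w_i}(a)+s_id\big)-B_n^K(a,d)\to0. \tag{14}$$
Both terms are Lipschitz in $d$ uniformly in $n$, so (14) holds for every $d\in\mathbb R^D$.

*Step 3: the tangent space.* Let $W(a)$ be the set of $u$ such that $B_n^K(a,ru)-B_n^K(a,0)\to0$ for all $K$ and all real $r$. This set depends only on $a$ and the flow.

For $j=1$, we have $\Phi_{w_i}(a)=a+s_iP_Tq+O(s_i^2)$. By (14) and the density of the vectors $P_Tq$ in $T_a$,
$$B_n^K(a,u+d)-B_n^K(a,d)\to0\qquad\text{for all } u\in T_a,\ d\in\mathbb R^D .$$
Thus $T_a\subset W(a)$, and $u\in W(a)$ implies $P_Nu\in W(a)$. By (13), this forces $P_Nu=0$. Hence $W(a)=T_a$ on $G$.

*Step 4: the higher terms.* Let $j\in\{2,3,4\}$, and suppose that $T_a$ and the $h_m$ with $m<j$ have been found. For a homogeneous polynomial $h:T_a\to N_a$ of degree $j$, and for $u=P_Tq$ with $q\in\mathbb Q^D$, put
$$x_i=a+w_iu+\sum_{2\le m<j}h_m(w_iu)+h(w_iu).$$
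The rule *accepts* $h$ if $\frac1n\sum_{i\le n}\rho_i^K(x_i)-B_n^K(a,0)\to0$ for all $K$ and $q$.

By Taylor's theorem, $x_i=\Phi_{w_i}(a)+s_id+o(s_i)$, where $d=h(u)-h_j(u)\in N_a$. By (14), the tested quantity equals $B_n^K(a,d)-B_n^K(a,0)+o(1)$. So $h_j$ is accepted. If $h\ne h_j$, some rational $q$ gives $0<|d|\le c$, and (13) rejects $h$. The rule returns the unique accepted polynomial.

*Step 5: the update.* The point $a+\eta g_T+f_a(\eta g_T)$ lies on $\mathcal M$ and differs from $a^+(\eta)$ by $o(\eta^4)$. The path $a^+(\eta)$ has initial velocity $g_T$. Agreement on $\mathcal M$ gives $P_T\nabla Q^\pi(a)=g_T$, so the derivative of $Q^\pi$ along the path is $|g_T|^2$. ∎
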